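\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial Nets and Kernel Regression: an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial neural networks (PNNs) multiply several ReLU layers entry by entry. The main result of Wu, Zhu, Liu, Chrysos and Cevher (2022) is that a wide PNN trained by gradient descent performs kernel regression: its neural tangent kernel (NTK) concentrates around an explicit formula and moves by $O(m^{-1/2})$ during training, where $m$ is the width. We give a short, self-contained proof. Concentration follows from the multinomial theorem and Markov's inequality, at the original width and with a smaller constant. Stability follows from one lemma about a single neuron, at the original rate and for the original learning rates. The argument repairs two defects of the earlier one: a scaling under which the limiting kernel is zero, and the use of a Lipschitz bound for the derivative of ReLU.
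\end{abstract}

\section{Introduction}

The NTK \cite{jacot} describes the training of a wide network once two facts are known. The empirical kernel must be close to a deterministic one at initialization, and it must stay close during training. Wu et al.\ \cite{wu} state both facts for PNNs of every degree. Their Theorems 1--3 give the kernel, its concentration and its stability. Together these form the equivalence to kernel regression on which the rest of their paper is built, and this is the result we reprove.

The proof in \cite{wu} imports a concentration theorem for sub-Weibull variables, a bound on the singular values of Gaussian matrices, and the training argument of Lee et al.\ \cite{lee}. To apply the last of these, it derives a Lipschitz bound for the Jacobian by induction on the degree. That derivation treats the derivative of ReLU as Lipschitz, although it is a step function.

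Our proof uses none of these steps. A PNN is a normalized sum of $m$ independent neurons, and each neuron is a piecewise polynomial function of its own weights. It is therefore enough to estimate one neuron and take averages. The contributions are as follows.
\begin{itemize}
\item We prove concentration by expanding a single even moment. The width condition is unchanged, and the constant falls from $N^{\Theta(N)}$ to $O(N4^N)$.
\item We prove stability for ReLU itself, with all layers trained and with the induction over time written out. The only probability inequalities used are those of Markov and Chebyshev.
\item We settle the other theorems in the main text of \cite{wu}. Theorems 4 and 5 follow from homogeneity, while Theorems 6 and 7 are false as stated.
\end{itemize}
The stability theorem needs a normalization under which the limiting kernel is nonzero. We use the one that \cite{wu} describes in words, which differs from the one it prints. Appendix~\ref{app:scaling} treats the printed one.

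\section{Background}

\subsection{Notation}
Let $\sigma(z)=\max(z,0)$ and $\dot\sigma(z)=\ind\{z>0\}$. Gradients are computed by the chain rule with this $\dot\sigma$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $*$ for the Hadamard product.

The training set consists of finitely many inputs $x_i\in\R^d$, with label vector $y$. For parameters $\theta$, let $f(\theta)=(f(x_i;\theta))_i$ and let $J(\theta)$ be its Jacobian. Gradient descent on $\frac12\|f(\theta)-y\|^2$, its residual and its empirical kernel are
\[
\theta_{t+1}=\theta_t-\eta J(\theta_t)^\top r_t,\qquad
r_t=f(\theta_t)-y,\qquad
\hat\K_t=J(\theta_t)J(\theta_t)^\top .
\]
For a kernel $K$ we put $\K=(K(x_i,x_{i'}))_{i,i'}$ and $k_x=(K(x,x_i))_i$.

\subsection{Neural tangent kernel}
The stability statement of \cite{wu} is modeled on \cite{lee,tirer}, whose arguments use a Lipschitz Jacobian. For two-layer ReLU networks, Li and Liang \cite{li} and Du et al.\ \cite{du} use instead the fact that few neurons start near a kink. We borrow this idea, together with the induction that couples a shrinking residual to a small displacement. The discrete-time theorem of \cite{du} freezes the output layer and requires a much smaller learning rate than the one needed here.

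Averaging the Jacobian over a gradient step is also a known device \cite{oymak}. Krishnagopal \cite[Appendix B.2]{topo} combines it with neuron-dependent radii for a different ReLU model. What we add is Lemma~\ref{lem:neuron}, which handles a product of any number of ReLUs without computing its Lipschitz constants. It controls the kernel drift and the discretization error by the same inequality.

\subsection{Neural networks with Hadamard product}
The architecture comes from the $\Pi$-nets of Chrysos et al.\ \cite{chrysos}, and its NTK in degree two was studied by Choraria et al.\ \cite{choraria}. Products of Gaussian variables have heavy tails, which is why \cite{wu} turns to sub-Weibull theory \cite{zhang}. We follow the classical proof of Bernstein's inequality, with the exponential series cut off at a finite order. Bounding a moment of a sum by a product of one-variable expressions is an idea of Lata{\l}a \cite{latala}, although we do not use his theorem.

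\section{Analysis of polynomial neural networks}

Section~\ref{sec:ntk} states the main result. Sections~\ref{sec:extra} and~\ref{sec:spec} discuss its applications in \cite{wu} and are not needed for its proof.

\subsection{Neural tangent kernel}\label{sec:ntk}
A PNN of degree $N\ge2$, width $m$ and gain $\gamma>0$ is
\begin{equation}\label{eq:net}
f(x;\theta)=\sqrt{\tfrac2m}\;W_{N+1}\Big(\sqrt\gamma\,\sigma(W_1x)*\cdots*\sqrt\gamma\,\sigma(W_Nx)\Big).
\end{equation}
The matrices $W_1,\dots,W_N\in\R^{m\times d}$ and $W_{N+1}\in\R^{1\times m}$ start with independent standard Gaussian entries. For a unit input, $\E f(x;\theta_0)^2=2(\gamma/2)^N$. The declared purpose of the gain in \cite{wu} is to preserve the size of the output at infinite width. This is achieved by $\gamma=2$, whereas the printed value $\gamma=2/m$ sends the output to zero. The first two theorems cover both values.

\begin{theorem}[The kernel]\label{thm:kernel}
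With $w\sim\mathcal N(0,I_d)$, let
\[
\kappa_1=\gamma\,\E[\dot\sigma(w^\top x)\dot\sigma(w^\top x')],\qquad
\kappa_2=\gamma\,\E[\sigma(w^\top x)\sigma(w^\top x')].
\]
At every width, $\hat K_0(x,x')=\langle\nabla_\theta f(x;\theta_0),\nabla_\theta f(x';\theta_0)\rangle$ has expectation
\[
K(x,x')=2N\langle x,x'\rangle\,\kappa_1\kappa_2^{N-1}+2\kappa_2^N .
\]
For fixed $\gamma$, it converges almost surely to $K(x,x')$ as $m\to\infty$.
\end{theorem}

\begin{theorem}[Concentration at initialization]\label{thm:conc}
Let $x,x'$ be unit vectors, $\delta\in(0,1)$ and $m\ge2^{4N-2}\log^{2N-1}(2N/\delta)$. With probability at least $1-\delta$,
\[
|\hat K_0(x,x')-K(x,x')|\le4e^3(N+1)(2\gamma)^N\sqrt{\frac{\log(2N/\delta)}{m}} .
\]
\end{theorem}

\noindent\textbf{Remark:} The constant in \cite[Theorem 2]{wu} is $4N\rho e$, where
\[
\rho=\sqrt8\,e^3(2\pi)^{1/4}e^{1/24}\big(e^{2/e}(2N-1)\big)^{N-1/2}\ge\sqrt8\,e^3\,6^{N-1/2}\ge e^3\,6^N .
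\]
For every $\gamma\le2$, our constant is less than half of this.

\begin{theorem}[Stability during training]\label{thm:stab}
Fix $\gamma$ and a training set with $\lambda=\lambda_{\min}(\K)>0$. There is $Q>1$ such that every $\delta\in(0,1)$ admits $R_0>0$ and $M>1$ with the following property. For each $m>M$, with probability at least $1-\delta$, all learning rates $0<\eta\le2/(\lambda+\lambda_{\max}(\K))$ and all $t\ge0$ satisfy
\[
\|r_t\|\le\Big(1-\frac{\eta\lambda}2\Big)^tR_0,\qquad
\|\hat\K_t-\hat\K_0\|_F\le\frac{6Q^3R_0}{\lambda\sqrt m}.
\]
\end{theorem}

\noindent\textbf{Remark:} The second inequality is \cite[Theorem 3]{wu}. We have spelled out ``high probability'' as in the theorem of Tirer et al.\ \cite{tirer} that it extends.

\begin{corollary}[Equivalence to kernel regression]\label{cor:reg}
In the setting of Theorem~\ref{thm:stab}, fix $x\in\R^d$ and $\delta\in(0,1)$. For large $m$, with probability at least $1-\delta$, the iterates have a limit $\theta_\infty$, and uniformly in $\eta$,
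\[
f(x;\theta_\infty)=f(x;\theta_0)+k_x^\top\K^{-1}\big(y-f(\theta_0)\big)+O(m^{-1/2}).
\]
\end{corollary}

This is kernel regression started from the initial function, as in \cite{lee}. All four statements are proved in Appendix~\ref{app:ntk}.

\subsection{Extrapolation behavior}\label{sec:extra}
Since $\sigma(sz)=s\sigma(z)$ for $s>0$, we have $f((t+h)v;\theta)=(t+h)^Nf(v;\theta)$ for all $t,h>0$ and all parameters. The kernel predictor has the same property, because $K(sv,\cdot)=s^NK(v,\cdot)$. This is \cite[Theorem 4]{wu}, by the homogeneity argument used there. A fully connected ReLU network without biases is homogeneous of degree one, which gives \cite[Theorem 5]{wu}.

Theorem 6 of \cite{wu} asserts that a quadratic form is recovered exactly whenever the training inputs include $\pm e_1,\dots,\pm e_d$. This fails for $d\ge2$. The forms $0$ and $x^{(1)}x^{(2)}$ give the same labels on these inputs, so no method recovers both.

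\subsection{Spectral analysis}\label{sec:spec}
Take inputs on $\mathbb S^d\subset\R^{d+1}$, and let $\mu_k$ be the eigenvalue of $K$ on spherical harmonics of degree $k$. Theorem 7 of \cite{wu} asserts that $\mu_k=\Omega((N^2k)^{-d/2})$. The multiplicity of $\mu_k$ has order $k^{d-1}$, so the trace of $K$ would be infinite. This is impossible for a continuous positive semidefinite kernel on a sphere. In fact the degree does not change the order of decay.

\begin{proposition}\label{prop:spec}
Let $\nu_k$ be the eigenvalues of $(1+\langle x,x'\rangle)\kappa_1$, the NTK of the hidden weights and zero-initialized biases of an ordinary two-layer ReLU network. Then $c\nu_k\le\mu_k\le c'\nu_k$ for all $k$, where $c,c'>0$ depend only on $N$ and $\gamma$.
\end{proposition}

The proof is in Appendix~\ref{app:spec}.

\section{Conclusion}
The equivalence between wide PNNs and kernel regression rests on two properties of one neuron. Its contribution to the kernel has $L^k$ norm $O(k^N)$, and its gradient is polynomial away from finitely many hyperplanes. The first property gives concentration and the second gives stability.

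\begin{thebibliography}{99}
\bibitem{chen} L.~Chen and S.~Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. \emph{ICLR}, 2021.
\bibitem{cho} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{choraria} M.~Choraria, L.~Dadi, G.~Chrysos, J.~Mairal and V.~Cevher. The spectral bias of polynomial neural networks. \emph{ICLR}, 2022.
\bibitem{chrysos} G.~Chrysos, S.~Moschoglou, G.~Bouritsas, Y.~Panagakis, J.~Deng and S.~Zafeiriou. $\Pi$-nets: deep polynomial neural networks. \emph{CVPR}, 2020.
\bibitem{du} S.~Du, X.~Zhai, B.~P\'oczos and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{topo} S.~Krishnagopal. TopoNTK: a neural tangent kernel theory of higher-order learning. arXiv:2605.01110, 2026.
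\bibitem{latala} R.~Lata{\l}a. Estimation of moments of sums of independent real random variables. \emph{Ann.\ Probab.}\ 25, 1997.
\bibitem{lee} J.~Lee, L.~Xiao, S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.
\bibitem{li} Y.~Li and Y.~Liang. Learning overparameterized neural networks via stochastic gradient descent on structured data. \emph{NeurIPS}, 2018.
\bibitem{oymak} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? \emph{ICML}, 2019.
\bibitem{tirer} T.~Tirer, J.~Bruna and R.~Giryes. Kernel-based smoothness analysis of residual networks. \emph{MSML}, 2021.
\bibitem{wu} Y.~Wu, Z.~Zhu, F.~Liu, G.~Chrysos and V.~Cevher. Extrapolation and spectral bias of neural nets with Hadamard product: a polynomial net study. \emph{NeurIPS}, 2022. arXiv:2209.07736.
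\bibitem{zhang} H.~Zhang and S.~X.~Chen. Concentration inequalities for statistical inference. arXiv:2011.02258, 2020.
\end{thebibliography}

\appendix
\section*{Contents of the Appendix}
Appendix~\ref{app:ntk} is the complete proof of the main result. Appendix~\ref{app:scaling} treats the scaling printed in \cite{wu}, Appendix~\ref{app:spec} proves Proposition~\ref{prop:spec}, and Appendix~\ref{app:lim} lists limitations.

\section{Proofs of NTK}\label{app:ntk}

A \emph{neuron} is a vector $u=(a,w_1,\dots,w_N)\in\R^{1+Nd}$. The $j$th neuron of the network consists of the $j$th entry of $W_{N+1}$ and the $j$th rows of $W_1,\dots,W_N$. For parameters $\theta$ with neurons $v_1,\dots,v_m$, equation \eqref{eq:net} reads
\[
f(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^mg_x(v_j),\qquad
g_x(u)=\sqrt{2\gamma^N}\;a\prod_{n=1}^N\sigma(w_n^\top x).
\]
The initial neurons $u_1,\dots,u_m$ are independent standard Gaussian vectors.

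\subsection{Proof of Theorem~\ref{thm:kernel}}
The variable $\hat K_0(x,x')$ is the average of $m$ independent copies of
\begin{equation}\label{eq:Z}
Z=\langle\nabla g_x(u),\nabla g_{x'}(u)\rangle
=2\gamma^N\Big(\prod_{n=1}^Ns_n+\langle x,x'\rangle\sum_{n=1}^Na^2\dot s_n\prod_{l\ne n}s_l\Big),
\end{equation}
where $s_n=\sigma(w_n^\top x)\sigma(w_n^\top x')$ and $\dot s_n=\dot\sigma(w_n^\top x)\dot\sigma(w_n^\top x')$. The factors in each product are independent, so $\E Z=K(x,x')$. The law of large numbers gives the limit. \qed

\subsection{Proof of Theorem~\ref{thm:conc}}
Let $\xi,\xi'$ be standard Gaussians with any correlation, and let $k\ge1$ be an integer. By Cauchy--Schwarz and the AM--GM inequality,
\[
\E|\xi\xi'|^k\le\E\xi^{2k}=1\cdot3\cdots(2k-1)\le k^k .
\]
Each of the $N+1$ terms in parentheses in \eqref{eq:Z} is bounded in absolute value by a product of $N$ independent factors of the form $|\xi\xi'|$, where $a^2$ counts as one such factor. Centering at most doubles an $L^k$ norm. Hence
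\[
Y=\frac{Z-\E Z}{4(N+1)\gamma^N}\qquad\text{satisfies}\qquad\E Y=0,\quad\E|Y|^k\le k^{Nk}.
\]
Let $S$ be the sum of the $m$ copies of $Y$, and set
\[
L=\log(2N/\delta),\qquad p=2\lfloor L\rfloor,\qquad b=\sqrt{\frac p{2m}},\qquad\tau=\frac b{2^{N-1}e}.
\]
Since $L>1$, we have $L\le p\le2L$. The width condition is $m\ge(4L)^{2N-1}$. It gives $m\ge(2p)^{2N-1}$, that is, $b(2p)^{N-1}\le\frac12$.

For $2\le k\le p$ we have $k^k\le e^kk!$ and $k^k\le k^2p^{k-2}\le2^k(2p)^{k-2}$. Therefore
\[
\frac{\tau^k\,\E|Y|^k}{k!}\le(e\tau)^k(k^k)^{N-1}\le b^k(2p)^{(N-1)(k-2)}\le\frac{b^2}{2^{k-2}} .
\]
Now expand $S^p$, discard the terms containing $\E Y=0$, and drop the constraint on the sum of the exponents:
\[
\frac{\tau^p\,\E S^p}{p!}
=\sum_{k_1+\dots+k_m=p}\ \prod_{j=1}^m\frac{\tau^{k_j}\E Y^{k_j}}{k_j!}
\le\Big(1+\sum_{k=2}^p\frac{\tau^k\,\E|Y|^k}{k!}\Big)^m
\le(1+2b^2)^m\le e^p .
\]
Thus $\E S^p\le(ep/\tau)^p$. As $p$ is even, Markov's inequality shows that, outside an event of probability at most $e^{-p}\le\delta$,
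\[
\frac{|S|}m\le\frac{e^2p}{\tau m}=e^32^{N-1}\sqrt{\frac{2p}m}\le e^32^N\sqrt{\frac Lm}.
\]
Multiplying by $4(N+1)\gamma^N$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}
Let $D(u)$ be the matrix with rows $\nabla g_{x_i}(u)^\top$, so that $J(\theta)=m^{-1/2}[D(v_1)\ \cdots\ D(v_m)]$. For each of the finitely many activation patterns $(\dot\sigma(w_n^\top x_i))_{n,i}$, the map $D$ agrees with a matrix of polynomials of degree at most $N$. Choose $B>0$ so large that, for every $u$,
\[
G(u)=B(1+\|u\|)^N
\]
bounds the Frobenius norm and the Lipschitz constant of each of these polynomial maps on the unit ball around $u$.

\begin{lemma}\label{lem:neuron}
There is $C>0$ such that every $\eps\in(0,1]$ admits a function $\omega\ge0$ with these properties. For a standard Gaussian $u$, both $\E\,\omega(u)$ and $\E\,\omega(u)^2$ are at most $C\eps$. If $\eps G(u)\le1$ and $v,v'$ lie within distance $\eps G(u)$ of $u$, then
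\[
\|D(v)D(v')^\top-D(u)D(u)^\top\|_F\le\omega(u).
\]
\end{lemma}

\begin{proof}
Write $G=G(u)$. Let $\Delta$ be the distance from $u$ to the union of the hyperplanes $\{w_n^\top x_i=0\}$ with $x_i\ne0$. If $\Delta>\eps G$, then $u$ and $v$ have the same pattern, so $\|D(v)-D(u)\|_F\le\eps G^2$. Otherwise this difference is at most $2G$. The same holds for $v'$, and all three matrices have norm at most $G$. We may therefore take
\[
\omega(u)=2\eps G^3+4G^2\,\ind\{\Delta\le\eps G\le1\}.
\]
All moments of $G$ are finite, so only the indicator needs attention. Fix one hyperplane. Split $u$ into its normal coordinate $\xi\sim\mathcal N(0,1)$ and its projection $u^\perp$ onto the hyperplane. When $|\xi|\le1$ we have $G\le\bar G:=B(2+\|u^\perp\|)^N$, and $\bar G$ is independent of $\xi$. The density of $\xi$ is below $\frac12$, so
\[
\E\big[G^l\,\ind\{|\xi|\le\eps G\le1\}\big]
\le\E\big[\bar G^l\,\ind\{|\xi|\le\eps\bar G\}\big]
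\le\eps\,\E\bar G^{l+1}.
\]
Take $l=2$ and $l=4$, and sum over the hyperplanes.
\end{proof}

\paragraph{Initialization.}
Each $g_{x_i}(u)$ is centered, so $\E\|r_0\|^2=\|y\|^2+\sum_i\E g_{x_i}(u)^2$ does not depend on $m$. Put
\[
R_0=\sqrt{2\,\E\|r_0\|^2/\delta},\qquad\eps=\frac{2R_0}{\lambda\sqrt m},
\]
and take $m$ so large that $\eps\le1$ and $2C\eps\le\lambda/4$. Consider the four events
\[
\|r_0\|\le R_0,\qquad
\max_j\eps G(u_j)\le1,\qquad
\|\hat\K_0-\K\|_F\le\frac\lambda4,\qquad
\frac1m\sum_j\omega(u_j)\le2C\eps .
\]
By Markov's inequality, the first two fail with probability at most $\delta/2$ and $m\eps^4\E G^4=O(1/m)$. By Chebyshev's inequality, the last two fail with probability $O(1/m)$ and at most $1/(mC\eps)=O(m^{-1/2})$. For large $m$, all four hold with probability at least $1-\delta$. They do not involve $\eta$, and we assume them from now on.

Let $\mathcal B$ be the convex set of parameters whose $j$th neuron lies within $\eps G(u_j)$ of $u_j$ for every $j$. Averaging Lemma~\ref{lem:neuron} over the neurons gives
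\begin{equation}\label{eq:key}
\|J(\theta)J(\theta')^\top-\hat\K_0\|_F\le2C\eps\le\lambda/4\qquad\text{for all }\theta,\theta'\in\mathcal B .
\end{equation}

\paragraph{Training.}
Let $q=1-\eta\lambda/2\in[\frac12,1)$. We show by induction that $\theta_t\in\mathcal B$ and $\|r_t\|\le q^tR_0$. Both hold at $t=0$. Suppose they hold up to time $t$. At a step $s\le t$, neuron $j$ moves by at most $\eta m^{-1/2}G(u_j)\|r_s\|$. Its total displacement at time $t+1$ is then at most
\[
\frac{\eta\,G(u_j)}{\sqrt m}\cdot\frac{R_0}{1-q}=\eps G(u_j),
\]
so $\theta_{t+1}\in\mathcal B$.

For any real $z,z'$, the function $s\mapsto\sigma(z+sz')$ has derivative $\dot\sigma(z+sz')z'$ at all but at most one point. The fundamental theorem of calculus therefore applies to $f$ along the step, even if it crosses kinks:
\begin{equation}\label{eq:step}
r_{t+1}=r_t-\eta H_tr_t,\qquad
H_t=\int_0^1J\big(\theta_t+s(\theta_{t+1}-\theta_t)\big)J(\theta_t)^\top\,ds .
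\end{equation}
By \eqref{eq:key} and the third event, $\|H_t-\K\|\le\lambda/2$. The condition on $\eta$ gives $\|I-\eta\K\|=1-\eta\lambda$. Hence $\|r_{t+1}\|\le q\|r_t\|$, which closes the induction.

Finally, \eqref{eq:key} with $\theta=\theta'=\theta_t$ gives $\|\hat\K_t-\hat\K_0\|_F\le4CR_0/(\lambda\sqrt m)$. Take $Q=1+C$. \qed

\medskip
\noindent\textbf{Remark:} If the output layer is frozen, delete the column of $D$ belonging to $a$ and the term $2\kappa_2^N$ of $K$. The proof is otherwise unchanged.

\subsection{Proof of Corollary~\ref{cor:reg}}
Append the row $\nabla g_x^\top$ to $D$ when choosing $G$, $\omega$ and $C$, and run the preceding proof with $\delta/2$. Then \eqref{eq:key} also holds for the enlarged matrices. By Chebyshev's inequality, the enlarged $\hat\K_0$ is within $O(m^{-1/2})$ of its mean with probability at least $1-\delta/2$. As in \eqref{eq:step}, whenever $z$ is $x$ or a training input,
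\[
f(z;\theta_{t+1})-f(z;\theta_t)=-\eta\,k_z^\top r_t+O(m^{-1/2})\,\eta\|r_t\| .
\]
Since $\sum_t\eta\|r_t\|\le2R_0/\lambda$, the iterates converge and we may sum over $t$. With $\alpha=-\eta\sum_tr_t$, this gives
\[
f(z;\theta_\infty)-f(z;\theta_0)=k_z^\top\alpha+O(m^{-1/2}).
\]
On the training inputs it reads $y-f(\theta_0)=\K\alpha+O(m^{-1/2})$. Solve for $\alpha$ and take $z=x$. \qed

\section{The printed scaling}\label{app:scaling}
Throughout this section $\gamma=2/m$, as printed in \cite{wu}.

\paragraph{Kernel and concentration.}
The computation in \cite{wu} attaches a factor $2/m$ to each $s_n$ and $\dot s_n$, in agreement with Theorem~\ref{thm:kernel}. The statement there instead defines $\kappa_1,\kappa_2$ with no prefactor and with $w\sim\mathcal N(0,\sqrt{2/m}\,I)$, which does not rescale $\kappa_1$. Call the resulting expression $K^{\rm pr}$.

Whether $\sqrt{2/m}$ is read as a variance or as a standard deviation, unit inputs give $0\le\kappa_1\le1$ and $0\le\kappa_2\le m^{-1/2}$. The same bounds hold with our definitions. Hence $|K-K^{\rm pr}|\le4(N+1)/\sqrt m$. The spare factor of two noted after Theorem~\ref{thm:conc} absorbs this difference. So \cite[Theorem 2]{wu} also holds exactly as printed.

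\paragraph{Stability.}
In \cite{wu}, the NTK is defined as the limit of $\hat K_0$. For $\gamma=2/m$ this limit is zero, so the hypothesis $\lambda_{\min}(\K)>0$ never holds and the stability theorem is vacuous.

If one uses the width-dependent matrix $\K=\E\hat\K_0$ instead, the statement is false for $N\ge3$. Take $d=1$ and the single example $x=y=1$. Then $\K=2(N+1)m^{-N}$, the rate $\eta=1/(2\K)$ is allowed, and the asserted bound is $O(m^{N-1/2})$. In probability, $r_0\to-1$ and $\hat\K_0\to0$. With probability tending to one, a fixed positive fraction of the neurons start with all coordinates at least $1$. After one step, all their coordinates are at least
\[
\beta=\eta|r_0|(2/m)^{(N+1)/2}=\Theta(m^{(N-1)/2}).
\]
Thus $\hat\K_1=\Omega(m^{-N}\beta^{2N})=\Omega(m^{N(N-2)})$, which exceeds the bound. This is why Theorem~\ref{thm:stab} fixes $\gamma$.

\section{Proof of spectral bias}\label{app:spec}
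We prove Proposition~\ref{prop:spec} by comparing Taylor coefficients, following Chen and Xu \cite{chen}. For unit inputs with $s=\langle x,x'\rangle$, the formulas of Cho and Saul \cite{cho} give
\[
\kappa_1(s)=\gamma\Big(\frac14+\frac{\arcsin s}{2\pi}\Big),\qquad
\kappa_2(s)=\frac\gamma{2\pi}+\int_0^s\kappa_1(z)\,dz .
\]
The coefficient of $s^j$ in $\arcsin s$ is zero for even $j$, and positive of order $j^{-3/2}$ for odd $j$. So the coefficients of $T(s)=(1+s)\kappa_1(s)$ are positive of order $(j+1)^{-3/2}$ for all $j\ge0$.

The bound $O((j+1)^{-3/2})$ on coefficients is preserved under products, as one sees by splitting the convolution at $j/2$. It therefore holds for $K$. Conversely, $\kappa_1$ and $\kappa_2$ have nonnegative coefficients, and $\kappa_2^{N-1}$ has positive constant and linear coefficients. So $K$ dominates a positive multiple of $1+sT(s)$ coefficient by coefficient.

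Consequently, for suitable $c,c'>0$, both $K-cT$ and $c'T-K$ have nonnegative summable coefficients. Each $\langle x,x'\rangle^j$ is a positive semidefinite kernel, so both differences are positive semidefinite. Testing them on a spherical harmonic of degree $k$ gives $c\nu_k\le\mu_k\le c'\nu_k$. \qed

\section{Limitations}\label{app:lim}
As in \cite{wu}, the constants in the stability theorem depend on the degree and the training set, and we do not optimize them. The proof uses the independence of the neurons in \eqref{eq:net}, so it does not directly cover architectures that mix hidden coordinates between multiplications. We do not address the multiplicative filter networks and non-local networks in the supplement of \cite{wu}.

\end{document}
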